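# Finding Good Variable Orderings for #SAT and Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Backtracking search with component caching (#DPLL-Cache) underlies many exact algorithms for model counting and Bayesian inference. Its strongest guarantees assume that the best variable ordering is supplied. In this paper we ask how much is lost when the solver must find the ordering itself. We prove that a solver can stay within a polynomial of the best execution if and only if P = NP. It can stay within a quasi-polynomial if and only if NP has quasi-polynomial time algorithms. The hardness holds for monotone formulas of bounded clause width, and against every solver whose trace is a decision-DNNF.

The classical decomposition algorithms behave differently. We give one deterministic, linear space backtracking algorithm that, on every instance, is within a quasi-polynomial of the best run of variable elimination, recursive conditioning and AND/OR search, even when those runs exploit zeros. The same argument proves, with an exponential gap, a conjecture of Bacchus, Dalmao and Pitassi about the dynamically ordered versions of these algorithms.

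## 1. Introduction

Counting satisfying assignments (#SAT) and inference in Bayesian networks (BAYES) are two instances of the sum-of-products problem (SUMPROD). Bacchus, Dalmao, and Pitassi (2009) showed that backtracking search with a cache of solved components can simulate the standard exact algorithms for these problems, and is sometimes much faster.

These comparisons are between *best executions*. The guarantee that depends on tree width can be made deterministic, because good tree decompositions can be found. But the attraction of #DPLL-Cache is that its best execution may be far better than this guarantee, and Bacchus et al. left open how to select variables so as to realize that advantage. Can any selection rule do so on every instance?

We show that, under standard assumptions, none can. It is NP-hard to come within a polynomial of the best execution. Under quasi-polynomial reductions the gap grows beyond every quasi-polynomial. Both results hold for monotone formulas whose good execution uses a single static ordering. The competing solver may use dynamic orderings, clause learning and any sound caching scheme.

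We also show that this difficulty separates #DPLL-Cache from its predecessors. The best run of variable elimination, recursive conditioning or AND/OR search can also be far better than the tree width suggests, because of zeros. Nevertheless, it can always be matched up to a quasi-polynomial, in linear space, without knowing its decomposition.

The paper is organized as follows. Section 2 reviews the algorithms and earlier work. Section 3 presents the hardness results. Section 4 presents the deterministic algorithm and settles the conjecture. Section 5 discusses consequences for solvers, and Section 6 lists what remains open. All proofs are in the appendix.

## 2. Background

### 2.1 Sum-of-Products

An instance of SUMPROD consists of finite valued variables and functions $f_1,\dots,f_m$, each depending on some of the variables. Every variable occurs in some function. The task is to compute the sum, over all assignments, of $\prod_i f_i$.

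We assume that values lie in a commutative semiring in which sums and products of nonzero elements are nonzero. This covers SAT, #SAT, BAYES and most probable explanations. A **solution** is an assignment at which no function is zero. Functions are given by listing their nonzero entries, and $N$ is the size of the instance, including the domains.

A **restriction** $\rho$ replaces each domain by a nonempty subset. A variable is **fixed** if only one value remains. A **split** on an unfixed variable $X$ and a remaining value $d$ produces two restrictions, one with $X=d$ and one with $X\ne d$. A restriction is **dead** if some function has no nonzero entry compatible with it. A **refutation** of $\rho$ is a tree of splits, starting from $\rho$, whose leaves are all dead.

**Propagation** repeatedly deletes any value whose selection would make the restriction dead. On clauses this is unit propagation. If it reaches a dead restriction, it has found a refutation with at most $N+1$ leaves.

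### 2.2 Algorithms that Follow a Fixed Decomposition

**Variable elimination** (VE) multiplies functions two at a time, and sums out a variable once only one function mentions it (Dechter, 1999). We allow any such sequence of operations. We also allow intermediate functions to be stored sparsely, so that only their nonzero entries cost time.

**Recursive conditioning** (Darwiche, 2001) and **AND/OR search** (Dechter & Mateescu, 2007) can be described together, in the manner of Jégou and Terrioux (2003). They take a rooted tree decomposition with $O(N)$ nodes. Each function is attached to a node whose bag contains its variables. The *context* of a node is the part of its bag shared with its parent.

A call on a node receives an assignment to the context and returns the value of the subproblem below it. It backtracks over the rest of the bag in any order, possibly dynamic, and may abandon a branch that propagation on its subproblem refutes. At each full assignment to the bag it calls the children in a fixed order. It may stop as soon as an attached function or a child yields zero. Results may be cached under the context.

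This description includes all six versions of these algorithms studied by Bacchus et al. (2009). The strongest are RC-Cache$^+$ and AND/OR-Cache$^+$. We call these six, together with VE, the **decomposition algorithms**.

### 2.3 DPLL with Caching

A CNF formula is a set of clauses, and a clause is a set of literals. The size $n$ of a formula is its number of literal occurrences. A formula is **monotone** if all of its literals are positive.

#DPLL-Cache keeps its formula split into variable-disjoint components. It branches on a variable of an unsolved component, and stores the value of each component that it solves. The cache key is the component's set of clauses. We write $Time(F)$ for the least running time of an execution on $F$. An execution is **static** if it always branches on the earliest available variable in one fixed ordering. The algorithm DDP (Bayardo & Pehoushek, 2000) also uses components, but has no cache.

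A **decision-DNNF** is a rooted directed acyclic graph with three kinds of node. Leaves are constants. A decision node tests a variable that is not tested below it. The children of an AND node involve disjoint sets of variables. The trace of #DPLL-Cache is a decision-DNNF for its input, with size linear in the running time. The same is true of its refinements with clause learning (Huang & Darwiche, 2007).

### 2.4 Earlier Work on Finding Orderings

Liberatore (2000) showed that it is hard to choose an exactly optimal branching literal. Sieling (2002) showed that the size of an ordered decision diagram is hard to approximate within constant factors. Neither result excludes a solver with polynomial overhead.

That stronger kind of hardness was proved for tree-like and general resolution by Alekhnovich and Razborov (2008), under an assumption from parameterized complexity. Atserias and Müller (2020) proved NP-hardness for resolution, and Bell (2020) did so for regular and ordered resolution. These are the results closest to ours. They concern unsatisfiable formulas, and the NP-hardness proofs use short refutations that #DPLL-Cache is not known to simulate. In our formulas every satisfiability question is trivial.

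## 3. Choosing Variables for #DPLL-Cache

**Definition 1** An algorithm **automates #DPLL-Cache in time $f$** if, given a CNF formula $F$ of size $n$, it outputs a decision-DNNF for $F$ within $f(n+Time(F))$ steps.

The output need not be an execution of #DPLL-Cache. Lower bounds under this definition therefore also apply to more powerful solvers.

**Theorem 1** There is a constant $a$ such that, for every constant $c$, it is NP-hard to distinguish between the following cases for a monotone 8-CNF formula $F$ of size $n$:

1. #DPLL-Cache has a static execution on $F$ that takes time at most $n^a$.
2. Every decision-DNNF for $F$ has at least $n^c$ nodes.

**Theorem 2** There is a constant $a$ such that, for every $\epsilon>0$, 3-SAT reduces in quasi-polynomial time to the same problem with $n^c$ replaced by
$$2^{2^{(\log n)^{1/2-\epsilon}}}.$$

Let QP be the class of problems solvable in time $2^{(\log n)^{O(1)}}$.

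**Corollary 1** #DPLL-Cache can be automated in polynomial time if and only if P = NP. It can be automated in quasi-polynomial time if and only if NP $\subseteq$ QP.

### 3.1 Signal Systems

Both reductions produce a scheduling problem and then turn it into a formula. The formula forces a solver to remember certain facts until it has ruled out the rare event in which they matter. This mechanism is suggested by the lower bounds of Beame, Li, Roy, and Suciu (2014).

**Definition 2** A **signal system** $\Sigma$ has *cells*, *signals* and *guards*. Each signal has a nonempty set of cells as its *support*. Two signals $d_1,d_2$ are supported on all cells, and every other signal is either a *token* or an *alarm*. Each alarm belongs to exactly one guard. Each guard has one, two or three alarms, and *watches* a set of tokens. The following sets of signals are *forbidden*:

- $\{d_1,d_2\}$;
- two alarms of different guards;
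- all the alarms of a guard, together with one token that it watches.

The formula $F_\Sigma$ has variables $x_c,w_c,y_c$ for each cell $c$. It also has a variable $z_{\alpha,c}$ for each signal $\alpha$ whose support contains $c$. The **glue clauses** of $c$ are
$$(y_c\vee w_c),\qquad (w_c\vee x_c),\qquad (x_c\vee z_{\alpha,c})\ \text{ for each such }\alpha .$$

We call $\{y_c,z_{\alpha,c}\}$ a **pair** of $\alpha$. An assignment **raises** $\alpha$ if it sets both variables of some pair of $\alpha$ to 0. For every forbidden set, and every choice of one pair for each of its members, the union of those pairs is a clause of $F_\Sigma$.

Thus $F_\Sigma$ says that the glue clauses hold and that no forbidden set is entirely raised. It is a monotone 8-CNF whose size is polynomial in the size of $\Sigma$.

**Definition 3** A set of tokens **triggers** every guard that watches one of its members. Fix an ordering of the cells. At a cell $c$, consider the guards each of whose alarms has a cell at or after $c$. Count the distinct subsets of these guards that are triggered by sets of tokens having cells at or before $c$. The **width** of the ordering is the largest such count.

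**Lemma 1** If $\Sigma$ has an ordering of width $W$, then #DPLL-Cache has a static execution on $F_\Sigma$ that takes time $(nW)^{O(1)}$.

For the lower bounds we imagine that the cells are *touched* one at a time, until all have been touched.

**Definition 4** When a cell is touched, an **adversary** *offers* some of the tokens whose support contains it. The adversary may be randomized, but it obeys two rules. No token is offered twice. Each token $\tau$ has a fixed guard $g(\tau)$ that watches it, and in any run in which $\tau$ is offered, $g(\tau)$ watches no other offered token.

A guard is **pending** while each of its alarms has an untouched cell. A touched cell is **exposed** while $g(\tau)$ is pending for some token $\tau$ offered there.

**Lemma 2** Suppose that $F_\Sigma$ has a decision-DNNF with $S$ nodes. Then there is a randomized rule for choosing the next cell to touch, which sees only the offers made so far, such that against every adversary:

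(a) the set of touched cells always belongs to a fixed family of at most $S$ sets;

(b) for every $B$, the probability that at least $B$ cells are ever exposed at the same time is at most $S(2/3)^B$.

### 3.2 The Two Reductions

The main difficulty is that assigning extra variables never makes a subproblem harder. A solver that cannot decide between two alternatives can simply process both. The reductions must make this hedging expensive.

In Theorem 1, a satisfying assignment lets the solver walk through a graph along a single path. Without one, it must open a second path while the first is unfinished. Nesting the construction makes these costs add up.

In Theorem 2, hedging is affordable only if the solver adapts to the values it has seen. The adaptation leaves a mark on the set of unassigned variables, so branches that adapted differently do not meet in the cache. We arrange that marks cannot be erased. With $h$ levels, $2^h$ marks accumulate, while a good static ordering remembers only $O(h)$ items.

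## 4. Comparing with the Decomposition Algorithms

Let $t^*\ge N$ be the least running time of any decomposition algorithm on a given instance, over all decompositions and orderings. Algorithm 1 receives none of these choices. In it, $\mathcal G$ is a set of functions, and two functions are connected if they share an unfixed variable.

**Algorithm 1:** Backtracking without a decomposition

```
Refute(ρ, r)
  if ρ is dead then return true
  if r > 0 then
    for each split of ρ, with its children ρ1, ρ2 in either order do
      if Refute(ρ1, r−1) then return Refute(ρ2, r)
  return false

Solve(G, ρ, r)
  if Refute(ρ, R) then return 0
  if all variables of G are fixed then return the product of G
  if G has components G1, ..., Gk with k > 1 then
    return the product of the values Solve(Gi, ρ, r)
  if r > 0 then
    for each split on a variable of G, with ρ1, ρ2 in either order do
      if Solve(G, ρ1, r−1) returns a value p then
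        return p + Solve(G, ρ2, r)
  fail

Main: for R = 1, 2, ... run Solve(all functions, full domains, R)
      until it returns a value
```

A return statement fails if one of the calls in it fails. The strategy of committing to any split with one easy child is due to Ehrenfeucht and Haussler (1989). Its use for refutations is due to Beame and Pitassi (1996) and Kullmann (1999). What is new here is the guarantee.

**Theorem 3** Algorithm 1 solves every instance of SUMPROD in time $(t^*)^{O(\log^2N)}$. It stores only $O(N)$ indices and semiring values.

In particular, the algorithm takes quasi-polynomial time whenever some elimination ordering has polynomially many nonzero intermediate entries, however large the tree width is. On formulas of bounded clause width its successful calls form a decision-DNNF. Corollary 1 therefore shows that $t^*$ cannot be replaced by $Time(F)$ unless NP $\subseteq$ QP.

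Bacchus et al. (2009, Section 4) conjectured that #DPLL-Cache can be superpolynomially faster than RC-Cache$^+$, AND/OR-Cache$^+$ and DDP. The analysis behind Theorem 3 proves this.

**Theorem 4** There are 4-CNF formulas of size $n$, for infinitely many $n$, on which #DPLL-Cache has a static execution with $O(n)$ recursive calls, while DDP and every decomposition algorithm require time $2^{\Omega(n/\log^2n)}$.

## 5. Impact on Practice

Theorems 1 and 2 apply to every variable selection heuristic, including one that does extensive analysis before search begins. Clause learning does not avoid them, since a reduced monotone formula is satisfiable unless it contains the empty clause. They also apply to search algorithms for BAYES. A monotone formula describes the evidence in a two-layer network with uniform roots and one observed OR node per clause.

The theorems have two limits. First, the lower bounds concern decision-DNNFs, and say nothing about counting by other means. Second, the good executions use sets of clauses as cache keys, as in the original algorithm. We do not claim them for caches that distinguish equal clauses by their origin.

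Theorem 3 is not a practical procedure. It shows that, for the decomposition algorithms, knowing the best decomposition and having a large memory are together worth at most a quasi-polynomial speedup.

## 6. Final Remarks

Unless NP $\subseteq$ QP, no search algorithm can keep up with the best execution of #DPLL-Cache. The best executions of the decomposition algorithms, in contrast, can be matched up to a quasi-polynomial.

Our gap is smaller than the $2^{n^{\Omega(1)}}$ gap known for resolution. We do not know whether #DPLL-Cache can be automated in time $f(t)=2^{t^{o(1)}}$. We also do not know whether Theorem 3 extends to search that caches by context but chooses its decomposition dynamically.

## Appendix A. Proofs

All logarithms are to base 2.

### A.1 Lemmas on Signal Systems

**Proof of Lemma 1:** Order the variables cell by cell, with $x_c,w_c,y_c$ first in each cell. Fix a prefix of this ordering, and let $c$ be the cell of the next variable. We count the reduced formulas obtained from assignments to the prefix that falsify no clause.

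Regard the pairs of a signal $\alpha$ as clauses, and let $Q_\alpha$ be the set of what remains of its unsatisfied pairs. This set contains the empty clause exactly when $\alpha$ has been raised. Its other members, and the remaining glue clauses, are determined by the values given so far to $x_c,w_c,y_c$. The remaining clauses of a forbidden set are the unions of one member from each of the corresponding sets $Q_\alpha$.

It follows that the clauses of a guard depend on the raised tokens only through whether the guard is triggered. These clauses disappear if one of its alarms is unraised and supported entirely before $c$. Moreover, all raised alarms belong to one guard. The reduced formula is therefore determined by:

- the values of $x_c,w_c,y_c$, and which of $d_1,d_2$ is raised;
- the raised alarms, and whether their guard is triggered;
- which of the guards considered at $c$ in Definition 3 are triggered.

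There are $O(nW)$ possibilities for each prefix.

Now run #DPLL-Cache with this ordering. We claim that every satisfiable component it meets is a component of one of these formulas. Suppose this holds for $\psi$, and let $v$ be the earliest variable of $\psi$. Extend the prefix up to $v$ by setting the intervening variables to 1. This falsifies no clause and leaves $\psi$ as a component. Assigning $v$ then either creates an empty clause or creates components that again satisfy the claim.

The algorithm branches on each component at most once, so its time is $(nW)^{O(1)}$. □

**Proof of Lemma 2:** The glue clauses of a cell form a connected bipartite graph. One side is $\{x_c,y_c\}$, and the other contains the remaining variables. When a cell is touched, we give it one of three *patterns*, uniformly at random.

The two *plain* patterns set one side to 0 and the other to 1. They raise no signal. The *special* pattern sets $y_c=0$ and $z_{\tau,c}=0$ for the offered tokens $\tau$, and sets everything else to 1. It raises exactly the offered tokens. Any choice of patterns satisfies $F_\Sigma$.

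Let $Y$ be a set of variables containing all variables of the untouched cells. Let $f$ be obtained from $F_\Sigma$ by fixing the variables outside $Y$ according to the patterns. For $Z\subseteq Y$, write $f[Z]$ for the value of $f$ when $Z$ is set to 0 and $Y\setminus Z$ is set to 1.

If $Z$ lies in untouched cells, every touched cell receives values at least as large as its pattern. It therefore satisfies its glue clauses and raises only tokens. So the following are inclusion-minimal sets $Z$ with $f[Z]=0$:

- each glue clause of an untouched cell;
- the set $\{y_c,z_{d_1,c},y_{c'},z_{d_2,c'}\}$, for distinct untouched cells $c,c'$.

This has two consequences. The function $f$ depends on every variable of every untouched cell. And if $f$ is a conjunction of functions on disjoint variables, then all of these variables belong to one conjunct, since each minimal set lies in one conjunct and the sets connect them.

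*The rule.* For a node $u$ of the decision-DNNF, let $f_u$ be its function and $Y(u)$ the set of variables tested at or below it. We walk down from the root, maintaining two properties. The untouched cells are exactly those whose variables all lie in $Y(u)$. The function $f_u$ is $F_\Sigma$ with the variables outside $Y(u)$ fixed by the patterns. Both hold at the root, by the first consequence.

At a decision node we touch the cell of the tested variable, if it is still untouched, and follow the value given by its pattern. By the first consequence, the child still contains all variables of the untouched cells. Any other variable that drops out is one on which the function no longer depends.

At an AND node we move to the child containing the untouched cells. The other children are true under the patterns, because the patterns extend to a satisfying assignment.

Thus both properties are preserved, and all cells are touched by the time we reach a leaf. The current node determines the touched cells, which proves (a).

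*The probability bound.* Fix a node $u$. Call a touch of a cell $c$ *critical* if some variable of $c$ is outside $Y(u)$, and some token $\tau$ is offered for which every alarm of $g(\tau)$ has a cell lying inside $Y(u)$. Whether a touch is critical is known before its pattern is drawn. We claim that one of its three patterns makes a visit to $u$ impossible.

Suppose first that $c$ also has a variable inside $Y(u)$. Then it has a glue clause $\{v,v'\}$ with $v\notin Y(u)$ and $v'\in Y(u)$. If the walk visits $u$ and $c$ has the plain pattern with $v=0$, then $f_u[\{v'\}]=0$. If $c$ has the other plain pattern, then $v'$ is already 0 in that pattern, so $f_u[\{v'\}]=1$ by monotonicity. Since $f_u$ is a fixed function, one of these patterns is ruled out.

Suppose instead that $c$ has no variable in $Y(u)$. Let $Z$ consist of one pair for each alarm of $g(\tau)$, taken from cells inside $Y(u)$. The guard $g(\tau)$ watches no offered token other than $\tau$, and $\tau$ is offered only at $c$. So if the walk visits $u$, then $f_u[Z]=0$ exactly when $c$ has the special pattern. Again a pattern is ruled out.

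If the walk is at $u$ with $B$ cells exposed, it has survived at least $B$ critical touches. This has probability at most $(2/3)^B$. Summing over $u$ proves (b). □

### A.2 Hardness Results

Both constructions group the cells into disjoint **tasks**. A task is **done** when all its cells have been touched.

To **bind** a cell $c$ to a set $A$ of at most three tasks, we add a token supported on $\{c\}$ and a guard that watches only this token. The guard has one alarm supported on each task in $A$. Our adversaries always offer these tokens. Hence a touched cell bound to $A$ is exposed until some task in $A$ is done. If an ordering places some task in $A$ entirely before $c$, the binding adds nothing to its width.

**Proof of Theorem 1:** Let $\varphi$ be a 3-CNF formula with $p\ge2$ variables, and let $h$ be a constant. We define directed acyclic graphs called *gadgets*, each with an entry and an exit.

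A gadget of level 0 is a single vertex. A gadget of level $j\ge1$ has vertices $u_0,\dots,u_p$ and an exit $e$, with an arc from $u_p$ to $e$. Its entry is $u_0$. For each of the two literals of the $i$-th variable it contains a gadget of level $j-1$, called the *arm* of that literal. There is an arc from $u_{i-1}$ to the entry of the arm, and an arc from the exit of the arm to $u_i$.

Take a gadget of level $h$, and let $M$ be its number of vertices. Then $(2p)^h\le M\le(4p)^h$. Put $K=\lceil\log M\rceil$, and make each vertex a task with $hK$ cells. There are two kinds of binding.

1. In each gadget of positive level, and for each clause of $\varphi$, bind every cell of the exit to the set of exits of the arms of that clause's literals.
2. For each vertex that has successors, bind its first $K$ cells to its set of successors.

The size of the resulting formula satisfies $M\le n\le M^b$, for a constant $b$ independent of $h$. Call a task *open* if it is done and has successors, none of which is done.

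*Suppose $\varphi$ is satisfiable.* Fix a satisfying assignment. The *main path* of a gadget runs from its entry to its exit along the main paths of the arms of the true literals.

List the tasks on the main path of the whole gadget. Then repeatedly choose an unlisted arm whose two neighboring vertices are listed, and list its main path. This eventually lists every task.

Bindings of the first kind add nothing to the width. After each task at most one task is open. So at any cell, only the bindings of that open task and of the current task can contribute. The width is at most $2^{2K}\le4M^2$. Lemma 1 gives time $n^a$, with $a$ independent of $h$.

*Suppose $\varphi$ is unsatisfiable.* We show that every order of touching exposes $hK$ cells at once. This is immediate if some exit becomes done while one of its clauses has no arm with a done exit. So assume that this never happens.

We claim that for each gadget of level $j$ there is a time, no later than the completion of its exit, at which one of its tasks is done and at least $j$ of its tasks are open. For $j=0$, take the time at which its task is completed.

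For $j\ge1$, consider the arms whose exits are done before $e$. Their literals meet every clause of $\varphi$, so they include two opposite literals. Apply the claim to these two arms, obtaining times $s_1\le s_2$. At time $s_2$ the second arm has $j-1$ open tasks, the first arm has a done task, and $e$ is not done.

Start at that done task and follow done successors for as long as possible. This walk cannot enter the second arm, and cannot leave the gadget. It ends at one more open task, proving the claim.

At some time, then, $h$ tasks are open and $hK$ cells are exposed. By Lemma 2, every decision-DNNF has at least
$$(3/2)^{hK}\ge M^{h/2}\ge n^{h/(2b)}$$
nodes. Taking $h\ge2bc$ completes the proof. □

**Proof of Theorem 2:** We use the following consequence of the PCP theorem (Arora, Lund, Motwani, Sudan, & Szegedy, 1998) and the parallel repetition theorem (Raz, 1998).

> Given a 3-CNF formula $\varphi$ with $p\ge2$ variables and an integer $h\ge1$, one can construct in time $p^{O(h)}$ a list of constraints, each on two variables and each accepting some pair of values. If $\varphi$ is satisfiable, some assignment satisfies all the constraints. Otherwise every assignment satisfies less than a $2^{-3h}/80$ fraction of them.

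Put $T=2^h$ and $\delta=1/(20T)$, and let $m$ be the number of constraints. Let $\Lambda$ be the set of *labels*, that is, of variable-value pairs. By adding unused variables we may assume $|\Lambda|\ge m$. For a constraint $e$, let $\Lambda_e$ be the set of labels of its two variables. A set of labels is a *cover* if it contains an accepted pair for every constraint.

If $\varphi$ is satisfiable, some cover $\Lambda^*$ meets every $\Lambda_e$ in exactly two labels. If $\varphi$ is unsatisfiable, every cover $C$ satisfies
$$\Pr_e\big[\,|C\cap\Lambda_e|<2T\,\big]\le\delta. \tag{1}$$
This is the standard decoding argument. If (1) failed, choosing a random label from $C$ for each constrained variable would satisfy an expected fraction of at least $\delta/(2T)^2=2^{-3h}/80$.

For $D\subseteq\Lambda^{j+1}$, write $D_\lambda=\{\vec\mu\in\Lambda^j:(\vec\mu,\lambda)\in D\}$. A subset of $\Lambda^0$ *passes* if it is nonempty. A set $D\subseteq\Lambda^{j+1}$ passes if $\{\lambda:D_\lambda\text{ passes}\}$ is a cover. Whether a subset of $\Lambda^h$ passes is computed by a circuit of binary AND and OR gates, of size $|\Lambda|^{O(h)}$.

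*The signal system.* There are $T$ *phases*. Phase $t$ has a one-cell task, called a *label cell*, for each $(\lambda_0,\dots,\lambda_{h-1})\in\Lambda^h$. These are the inputs of its own copy of the circuit. One further gate $k_t$ is the AND of that circuit's output and $k_{t-1}$. For $k_1$, the only input is the circuit's output.

Each gate is a task with $T$ cells. Every cell of an OR gate is bound to the set of its inputs. Every cell of an AND gate is bound to each input separately.

Place the phases, in order, at the leaves of a complete binary tree. Call each node other than the root a *block*. For a block $I$, let $end(I)$ be the last phase below the parent of $I$. For each block $I$ of height $j$, each constraint $e$ and each $\lambda\in\Lambda_e$, add:

- a token $(I,e,\lambda)$, supported on the label cells with $\lambda_j=\lambda$ in the phases below $I$;
- a guard $g(I,e,\lambda)$ with one alarm, supported on the task $k_{end(I)}$. It watches $(I,e,\lambda)$ and all tokens $(I,e',\lambda')$ with $e'\ne e$.

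The size of the formula satisfies $|\Lambda|^h\le n\le p^{O(h^2)}$.

*Suppose $\varphi$ is satisfiable.* For $t=1,\dots,T$, list the label cells of phase $t$ that lie in $(\Lambda^*)^h$. Follow them by the gates of that phase that they make true, in topological order, ending with $k_t$. After the last phase, list all remaining tasks in topological order. The bindings add nothing to the width.

The guards of a block $I$ contribute only while we are listing a phase below the parent of $I$. So at most $2h$ blocks contribute at any cell. The available tokens of $I$ all have $\lambda\in\Lambda^*$. A set of these tokens that involves two constraints triggers every guard of $I$. There are at most $3m$ other nonempty sets. Hence the width is at most $(3m+2)^{2h}=n^{O(1)}$, and Lemma 1 applies.

*Suppose $\varphi$ is unsatisfiable.* Assume that there is a decision-DNNF with $S\le(3/2)^T/10$ nodes. We derive a contradiction.

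We first need a combinatorial fact. A subset of $\Lambda^0$ is *thick* if it is nonempty. A set $D\subseteq\Lambda^{j+1}$ is *thick for* $(e_0,\dots,e_j)$ if at least $T$ labels $\lambda\in\Lambda_{e_j}$ have $D_\lambda$ thick for $(e_0,\dots,e_{j-1})$. Thickness is preserved when $D$ grows. For independent uniform constraints,
$$D\subseteq\Lambda^h\text{ passes}\quad\Longrightarrow\quad\Pr[D\text{ is not thick for }(e_0,\dots,e_{h-1})]\le 1/20. \tag{2}$$

To see this, let $\eta_j$ be the largest failure probability for a passing subset of $\Lambda^j$, so that $\eta_0=0$. Let $D\subseteq\Lambda^{j+1}$ pass. By (1), except with probability $\delta$ we can select $2T$ labels in $\Lambda_{e_j}$ whose sets $D_\lambda$ pass. By Markov's inequality, more than $T$ of these sets fail to be thick with probability at most $2\eta_j$. So $\eta_{j+1}\le\delta+2\eta_j$, which gives $\eta_h\le T\delta=1/20$.

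The adversary chooses an independent uniform constraint $e_I$ for every block $I$. Leaves are *active* from the start. Any other block becomes active when $k_t$ is done, where $t$ is its own last phase. When a label cell is touched, the adversary offers every token $(I,e_I,\lambda)$ supported there such that $I$ is active and the token has not been offered before. This obeys Definition 4.

Call a run *tame* if it never has $T$ cells exposed at once. By Lemma 2(b), a run is tame with probability at least $0.9$. Tame runs have two properties.

First, a gate is completed only after it has been made true by tasks already done. Thus $k_1,\dots,k_T$ are completed in order, and the touched label cells of phase $t$ pass when $k_t$ is completed.

Second, let $A_I$ be the set of labels $\lambda$ for which $(I,e_I,\lambda)$ is offered before $k_{end(I)}$ is done. These offers occur in distinct cells, all of which are exposed just before that gate is completed. So $|A_I|<T$.

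Let $D$ be the set of touched cells when $k_T$ is completed, and let $D^t\subseteq\Lambda^h$ be its label cells in phase $t$. Fix $t$, and let $I_0,\dots,I_{h-1}$ be the blocks containing $t$, starting with the leaf. Define
$$L_t=\{e: D^t\text{ is not thick for }(e,e_{I_1},\dots,e_{I_{h-1}})\}.$$
This set is determined by $D$ and the constraints chosen for the non-leaf blocks. We show that it contains $e_{I_0}$, and that it is usually small.

In a tame run, $I_{j+1}$ becomes active at the moment $k_{end(I_j)}$ is completed, and $end(I_{h-1})=T$. So every cell of $D^t$ was touched at a time when some $I_j$ was active and $k_{end(I_j)}$ was not done. If its $j$-th coordinate lies in $\Lambda_{e_{I_j}}$, then that coordinate lies in $A_{I_j}$. Therefore $D^t$ is disjoint from
$$\prod_{j=0}^{h-1}\big(\Lambda_{e_{I_j}}\setminus A_{I_j}\big).$$
A set that is thick for $(e_{I_0},\dots,e_{I_{h-1}})$ meets this product. Indeed, choosing coordinates from last to first, we have at least $T$ choices at each step and fewer than $T$ to avoid. Hence $e_{I_0}\in L_t$.

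Next, let $E^t$ be the set of touched label cells of phase $t$ at the first time any of $k_t,\dots,k_T$ is done. Before this time none of $I_1,\dots,I_{h-1}$ is active, so $E^t$ is independent of their constraints. In a tame run, $E^t$ passes and $E^t\subseteq D^t$. Applying (2) to $E^t$, with a fresh uniform constraint in the first position, gives
$$\mathbb E\big[\mathbf 1_{\text{tame}}\cdot|L_t|/m\big]\le1/20.$$

By Markov's inequality, the probability that the run is tame and the average of $|L_t|/m$ over all phases exceeds $1/2$ is at most $0.1$. So with probability at least $0.8$, this average is at most $1/2$ and every leaf's constraint lies in its set $L_t$.

Now condition on the constraints of the non-leaf blocks. By Lemma 2(a) there are at most $S$ candidates for $D$, and each determines $L_1,\dots,L_T$. For a candidate whose average is at most $1/2$, the $T$ independent leaf constraints all lie in their sets with probability
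$$\prod_t\frac{|L_t|}{m}\le2^{-T},$$
by the inequality of arithmetic and geometric means. Hence $0.8\le S\,2^{-T}$, contradicting our assumption on $S$.

Every decision-DNNF therefore has more than $(3/2)^{2^h}/10$ nodes. Take $h=\lceil(\log p)^q\rceil$ for a constant $q$. The reduction takes quasi-polynomial time, and $\log n=O(h^{2+1/q})$. For $q$ large enough in terms of $\epsilon$, and all large $p$, this gives the stated bound. Small inputs can be padded. □

**Proof of Corollary 1:** Suppose an algorithm automates #DPLL-Cache in time $f$. Run it for $f(n+n^a)$ steps on the formula produced by one of the reductions. In the first case it halts. In the second case it has no time to write its output, provided the lower bound exceeds $f(n+n^a)$. For polynomial $f$ this holds in Theorem 1 with a large enough $c$. For quasi-polynomial $f$ it holds in Theorem 2.

Conversely, whether a sequence of variable choices extends to an execution of at most $t$ steps is an NP question when $t$ is written in unary. If P = NP or NP $\subseteq$ QP, we can find a shortest execution one choice at a time, within the corresponding time bound, and output its trace. □

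### A.3 Comparing with the Decomposition Algorithms

A **table** is a set of assignments, called rows, to a set of variables, called its scope. A restriction **satisfies** a table if it fixes the scope to a row. It **excludes** the table if it is compatible with no row. Both properties persist under further splits.

A **certificate of size $s$** is a sequence of $O(N)$ tables, each with at most $s$ rows and at most two earlier tables as *premises*, such that:

1. every restriction that excludes a table and satisfies its premises has a refutation with at most $s$ leaves;
2. the graph joining each table to its premises has tree width at most 2;
3. the instance has a tree decomposition in which every bag is the scope of a table;
4. if the instance has no solution, the last table is empty.

**Lemma 3** A run of a decomposition algorithm that takes time $t\ge N$ yields a certificate of size $t^{O(1)}$.

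**Proof:** For VE, take the nonzero entries of the input functions and of the intermediate functions. The premises of a table are the operands that produced it. A restriction that excludes an input table is dead. A restriction that satisfies the premises of any other table also satisfies that table. The premise graph is a tree, and the scopes on this tree form a tree decomposition.

For the other algorithms, let $v$ be a node of the decomposition. Let $A_{v,j}$ contain the assignments to its bag, reached during the run, at which the attached functions and the first $j$ children are all nonzero. List the tables in depth-first order. If $c$ is the $j$-th child of $v$, give $A_{c,0}$ the premise $A_{v,j-1}$. Give $A_{v,j}$ two premises: $A_{v,j-1}$ and the last table of $c$. The first table of the root has no premise.

A restriction satisfying $A_{v,j-1}$ fixes the context of $c$ to an assignment on which $c$ was searched. Follow the branching of that search. If the restriction excludes $A_{c,0}$, every compatible branch ends in a zero of an attached function or in a refutation by propagation. This gives a refutation of size $t^{O(1)}$. The same argument applies at the root.

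If a restriction satisfies both premises of $A_{v,j}$, then the value of $c$ contains a nonzero term. So the restriction satisfies $A_{v,j}$. This proves condition 1.

The premise graph below $v$ is a series composition, over the children, of an edge in parallel with a route through the child's graph. It is therefore series-parallel and has tree width at most 2. Conditions 3 and 4 are immediate. □

**Lemma 4** If a restriction excludes a table of a certificate of size $s$, it has a refutation with $(Ns)^{O(\log N)}$ leaves.

**Proof:** To *read* a table, split on variables in its scope until it is satisfied or excluded. Each internal node of this tree lies on the path followed by some row, and each path has length at most $N$. So reading produces at most $Ns+1$ leaves.

We look for an excluded table whose premises are satisfied, using the separator method of Llewellyn, Tovey, and Trick (1989). Regard the given excluded table as already read. Maintain a set $U$ of tables, initially all of them, with two properties. The earliest table found to be excluded lies in $U$. Every table outside $U$ that is adjacent to $U$ has been read.

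By condition 2, there is a set $X\subseteq U$ of at most three tables such that every component of $U\setminus X$ has at most $|U|/2$ members. Read $X$. Then read the premises of the earliest table found to be excluded. If they are all satisfied, finish with the refutation from condition 1.

Otherwise take the earliest excluded premise. It precedes every table previously found to be excluded, so it had not been read before. It therefore lies in $U\setminus X$. Replace $U$ by the component containing it. Both properties are preserved.

Each branch reads $O(\log N)$ tables, which gives the bound. □

**Proof of Theorem 3:** *Correctness.* Refute returns true only when it has found a refutation. By induction, a value returned by Solve is the sum of the product of $\mathcal G$ over some set of assignments to its variables that are compatible with $\rho$. This set includes the projection of every solution compatible with $\rho$. At the top level the value is therefore exact.

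*Refute succeeds.* We claim that Refute$(\rho,r)$ returns true whenever $\rho$ has a refutation with at most $2^r$ leaves. Use induction on the total domain size. If $\rho$ is not dead, the first split of that refutation has a child with at most $2^{r-1}$ leaves, so the loop accepts some split. Whichever split it accepts, $\rho_2$ is a further restriction of $\rho$, and so also has a refutation with at most $2^r$ leaves. This proves the claim.

By Lemma 3, the instance has a certificate of size $s=(t^*)^{O(1)}$. By Lemma 4 and the claim, there is an $R=O(\log t^*\log N)$ for which Solve returns immediately whenever $\rho$ excludes a table.

*Solve succeeds.* Suppose that $\rho$ excludes no table. Let $H$ be the graph on the unfixed variables of $\mathcal G$, in which two variables are adjacent if they share a function of $\mathcal G$. For a bag $B$ from condition 3, let $s_B\ge1$ be the number of rows of its table that are compatible with $\rho$. Put $\ell=\lfloor\log s\rfloor+1$, and define
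$$\Phi(\mathcal G,\rho)=\min\big(i\ell+\lfloor\log s_B\rfloor+1\big).$$
The minimum is over integers $i\ge0$ and bags $B$ such that every component of $H-B$ has fewer than $2^i$ vertices.

We have $\Phi=O(\log s\log N)$, so we may take $R$ to be at least its initial value. Shrinking $\mathcal G$ or the domains never increases $\Phi$.

We show that Solve$(\mathcal G,\rho,r)$ returns a value whenever $r\ge\Phi$, by induction on $|\mathcal G|$ plus the total domain size. The only case needing an argument is that $\mathcal G$ is connected and has an unfixed variable. Let $(i,B)$ attain the minimum.

Suppose $B$ contains no vertex of $H$. Then $H$ has fewer than $2^i$ vertices, and $i\ge1$. Some bag of the tree decomposition leaves components with at most half of these vertices. That bag gives $\Phi\le(i-1)\ell+\ell$, contradicting minimality.

So we can split on a vertex of $H$ in $B$. One child retains at most half of the compatible rows of the table of $B$. This child either excludes the table or has potential at most $\Phi-1$. Hence the loop accepts some split. For any accepted split, $\rho_2$ either excludes a table or has potential at most $\Phi$. The second call therefore succeeds as well.

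*Resources.* In either procedure, a call with parameter $r$ leads to polynomially many calls before the parameter decreases. Each of these makes $O(N)$ calls with parameter $r-1$. The total time is therefore $N^{O(R)}=(t^*)^{O(\log^2N)}$.

The recursion has depth $O(N)$. Domains can be changed in place, and each $\mathcal G$ can be kept as a segment of one array of functions. Each call then stores only a constant number of indices and values. □

**Proof of Theorem 4:** We use pebbling formulas, which Beame, Impagliazzo, Pitassi, and Segerlind (2010) also used to compare DPLL with its caching variants.

Take a directed acyclic graph with one sink, in which every vertex has zero or two predecessors. Each vertex $v$ has variables $x_v,y_v$. A source has the clause $x_v\vee y_v$. A vertex $v$ with predecessors $u,u'$ has the four clauses
$$\neg q\vee\neg q'\vee x_v\vee y_v,\qquad q\in\{x_u,y_u\},\quad q'\in\{x_{u'},y_{u'}\}.$$
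The sink also has the clauses $\neg x_v$ and $\neg y_v$.

Ben-Sasson, Impagliazzo, and Wigderson (2004) showed that, for suitable graphs, these formulas of size $n$ require tree-like resolution refutations of size $2^{\Omega(n/\log n)}$. The same bound holds for refutations in our sense, since these are DPLL trees.

Let #DPLL-Cache assign $x_v$ and then $y_v$, taking the vertices in topological order. Suppose the first $i$ vertices have been assigned without falsifying a clause. By induction, each of them has a true variable. Whichever of its variables are true, they leave the same set of reduced clauses. So there is only one such reduced formula for each $i$, and at most two after the next variable is assigned. Each is connected, because every remaining vertex has a path to the sink. The execution therefore makes $O(n)$ calls.

On the other hand, a run of a decomposition algorithm in time $t$ gives a certificate whose last table is empty. Lemma 4 then gives a refutation with $t^{O(\log n)}$ leaves, so $t\ge2^{\Omega(n/\log^2n)}$. A run of DDP in time $t$ gives a refutation of size $t^{O(1)}$ directly, by following a component of value zero at each decomposition. The same bound therefore holds for DDP. □
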